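# The power of double covers for finite-valued CSPs: the Bethe lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov proved that the basic linear programming relaxation is exact for every finite-valued language with a binary symmetric fractional polymorphism. Such a polymorphism controls the double covers of an instance, whereas the relaxation involves covers of all degrees. We ask whether double covers also suffice at positive temperature, where the minimum becomes the partition function $Z$ and the relaxation becomes the Bethe approximation $Z_B$.

We show that they do. If a language is finite-valued and $Z(\mathcal J)\le Z(\mathcal I)^2$ for every double cover $\mathcal J$ of every instance $\mathcal I$, then $Z_B\le Z$ on all instances. This is so even though the corresponding inequality for triple covers can fail. The proof constructs, over any finite-valued instance, towers of double covers whose partition function per sheet is asymptotically at least $Z_B$. Cyclic covers of any fixed degree work equally well.

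We deduce a necessary and sufficient condition for the Bethe lower bound to hold for a finite-valued language under all groupings of variables and terms into blocks. We also deduce that the pro-$p$ and profinite actions of a finitely generated free group are weakly equivalent, which answers a question of Abért and Elek.

## 1 Introduction

We consider two approximations for a cost function given as a sum of local terms. The *basic LP relaxation* (BLP) approximates its minimum. The *Bethe approximation* $Z_B$, which underlies belief propagation [15], approximates its partition function $Z$. Both optimize over the same polytope, and BLP is the zero-temperature limit of the Bethe approximation.

Both can be described by covers of the instance. BLP is the least cost per sheet over all covers, and $Z_B$ is the growth rate of the average partition function of covers of large degree [13]. Exactness of BLP and the inequality $Z_B\le Z$ are therefore statements of the same kind: passing to large covers gains nothing.

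For BLP and finite-valued languages, degree two already decides the matter. Thapper and Živný [11] characterized exactness by symmetric fractional polymorphisms of all arities, and Kolmogorov [7] showed that arity two implies all the others. It is natural to ask whether this survives at positive temperature:

> Suppose that $Z(\mathcal J)\le Z(\mathcal I)^2$ for every double cover $\mathcal J$ of every instance $\mathcal I$ of a finite-valued language. Does it follow that $Z_B\le Z$?

Our **main contribution** is a positive answer (Theorem 6). It cannot be obtained by increasing the degree step by step as in [7], because the inequality for degree two does not imply the inequality for degree three (Theorem 9). Instead we prove a statement about a single, arbitrary finite-valued instance: suitably chosen towers of double covers reach its Bethe value (Theorem 5).

The construction has three further consequences. At zero temperature it gives an instance-by-instance form of Kolmogorov's theorem. For finite-valued languages closed under grouping into blocks, it shows that the Bethe lower bound holds on all instances if and only if it holds on instances consisting of one loop. Finally, it answers a question of Abért and Elek [1] about actions of free groups.

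**Related work** Ruozzi proved $Z_B\le Z$ for binary log-supermodular models [9] and for ferromagnetic Potts models on graphs [10]. His method needs an inequality for covers of every degree.

Towers of double covers were used by Bilu and Linial [2] to build expanders, and by Csikvári [4, 5] and Lelarge [8] to bound partition functions. The latter arguments choose a tower of growing girth and then need a model-specific theorem to identify the limiting free energy. In particular, Csikvári [5] defines the class of interaction matrices that satisfy the double cover inequality. For a general member he obtains a lower bound on regular graphs in terms of an unevaluated infimum over graphs of large girth. For every positive matrix in this class, Theorem 6 gives the Bethe lower bound on every graph.

Vontobel [14] uses double covers to study the ratio $Z/Z_B$. To our knowledge, the general implication above has not been considered before.

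## 2 Background and statement of the results

Let $D$ be a finite set of labels. A *finite-valued language* $\Gamma$ is a set of functions $f:D^m\to\mathbb R$, where $m\ge1$ may depend on $f$. Except in Remark 1, all costs in this paper are finite. Logarithms are natural, $H$ denotes entropy, and $[\cdot]$ is $1$ or $0$ according to whether its argument is true.

**Definition 1.** *An instance $\mathcal I$ consists of nonempty finite sets $V$ of variables and $T$ of terms. Each term $t$ has a function $f_t:D^{n_t}\to\mathbb R$ and variables $v(t,1),\dots,v(t,n_t)$, not necessarily distinct. We put*
$$Cost_{\mathcal I}(x)=\sum_{t\in T}f_t(x_{v(t,1)},\dots,x_{v(t,n_t)}),\qquad Z(\mathcal I)=\sum_{x\in D^V}\exp(-Cost_{\mathcal I}(x)),$$
*and $Opt(\mathcal I)=\min_x Cost_{\mathcal I}(x)$. If all $f_t$ lie in $\Gamma$, then $\mathcal I$ is a $\Gamma$-instance.*

The pairs $e=(t,j)$ with $1\le j\le n_t$ are the *edges* of $\mathcal I$. Edge $e$ joins the term $t$ to the variable $v(e)$. The set of edges is denoted by $E$, or by $E(\mathcal I)$.

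**BLP and the Bethe approximation** The *local polytope* consists of the families $\mu$ of distributions $\mu_v$ on $D$ and $\mu_t$ on $D^{n_t}$ such that the $j$-th marginal of $\mu_t$ is $\mu_{v(t,j)}$. Write $\mu_e=\mu_{v(e)}$ and
$$cost(\mu)=\sum_{t\in T}\mathbb E_{\mu_t}f_t,\qquad H_B(\mu)=\sum_{v\in V}H(\mu_v)+\sum_{t\in T}H(\mu_t)-\sum_{e\in E}H(\mu_e).\tag{1}$$
The two approximations are
$$BLP(\mathcal I)=\min_\mu cost(\mu),\qquad \log Z_B(\mathcal I)=\max_\mu\,\bigl(H_B(\mu)-cost(\mu)\bigr).$$
BLP *solves* $\Gamma$ if $BLP(\mathcal I)=Opt(\mathcal I)$ for all $\Gamma$-instances.

A *cyclic fractional polymorphism* of $\Gamma$ of arity $k$ is a random operation $g:D^k\to D$ that is invariant under cyclic shifts of its arguments and satisfies
$$\mathbb E\,f(g(x^1,\dots,x^k))\le \frac1k\sum_{i=1}^k f(x^i)$$
for all $f\in\Gamma$ and all tuples $x^1,\dots,x^k$. Here $g$ acts coordinatewise. For $k=2$, cyclic means symmetric.

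**Theorem 2** ([7, 11])**.** *BLP solves a finite-valued language with rational values if and only if the language has a binary symmetric fractional polymorphism.*

**Covers** A *cover of degree $N$* is given by a permutation $\sigma_e$ of $\mathbb Z_N$ for each edge $e$. Its variables are $V\times\mathbb Z_N$ and its terms are $T\times\mathbb Z_N$. Term $(t,i)$ has function $f_t$, and its $j$-th variable is $(v(t,j),\sigma_{(t,j)}(i))$. We identify the edges of the cover with $E\times\mathbb Z_N$, using the second coordinate of the term.

**Theorem 3** ([13])**.** *If $\bar Z_N$ is the average of $Z$ over all covers of $\mathcal I$ of degree $N$, then $Z_B(\mathcal I)=\limsup_N \bar Z_N^{1/N}$.*

We will use only the following special covers.

**Definition 4.** *For $S\subseteq E$ and $k\ge1$, the shift cover $\mathcal I^{S,k}$ is the cover of degree $k$ with $\sigma_e(i)=i+[e\in S]$.*

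*A $k$-tower over $\mathcal I$ is a sequence $\mathcal I_0=\mathcal I,\mathcal I_1,\dots,\mathcal I_h$ with $\mathcal I_{j+1}=\mathcal I_j^{S_j,k}$. Its weight is $\sum_{j<h}|S_j|/k^j$.*

*A language $\Gamma$ satisfies the $k$-shift inequality if $Z(\mathcal I^{S,k})\le Z(\mathcal I)^k$ for all $\Gamma$-instances $\mathcal I$ and all $S\subseteq E(\mathcal I)$.*

Every double cover is a shift cover. The top $\mathcal I_h$ of a $k$-tower is a cover of $\mathcal I$ of degree $k^h$. Our main technical result is the following.

**Theorem 5.** *Let $\mathcal I$ be a finite-valued instance, let $k\ge2$, and let $\varepsilon>0$. There is a $k$-tower over $\mathcal I$ of weight at most $|E(\mathcal I)|$ such that*
$$k^{-h}\log Z(\mathcal I_h)\ \ge\ \log Z_B(\mathcal I)-\varepsilon .$$

It answers our question, in a form that tolerates an error for each shifted edge.

**Theorem 6.** *Fix $k\ge2$ and $C\ge1$. Let $\mathcal C$ be a class of finite-valued instances that is closed under shift covers of degree $k$. Suppose that $Z(\mathcal I^{S,k})\le C^{|S|}Z(\mathcal I)^k$ for all $\mathcal I\in\mathcal C$ and all $S$. Then*
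$$Z_B(\mathcal I)\le C^{|E(\mathcal I)|/k}\,Z(\mathcal I)\qquad\forall\,\mathcal I\in\mathcal C.$$
*In particular, if a finite-valued language satisfies the $k$-shift inequality for some $k\ge2$, then $Z_B\le Z$ on all its instances.*

The class $\mathcal C$ need not come from a language. It may, for example, consist of one pairwise model on all bipartite graphs.

**Remark 1** Finiteness of the costs cannot be dropped. Take $D=\mathbb Z_3$ and the hard constraint $y=x+1$, so that instances are digraphs. If every closed walk has net length divisible by $3$, then $Z=3^c$, where $c$ is the number of components. Otherwise $Z=0$. A double cover has at most $2c$ components, and a bad closed walk traversed twice lifts to a bad closed walk. So the $2$-shift inequality holds. However, a single loop has $Z=0$ and $Z_B=1$.

At zero temperature we obtain a formula that is valid for every instance. We show in Section 4.2 how it implies the "if" direction of Theorem 2.

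**Corollary 7.** *For every finite-valued instance $\mathcal I$ and every $k\ge2$, the value $BLP(\mathcal I)$ is the infimum of $Opt(\mathcal I_h)/k^h$ over all $k$-towers over $\mathcal I$.*

**Blocks and transfer matrices** The Bethe approximation depends on how variables and terms are grouped. To allow all groupings, define the *block language* $\Gamma^{[r]}$ on the domain $D^r$. It consists of the functions $(D^r)^m\to\mathbb R$ which, viewed as functions of $rm$ labels from $D$, are cost functions of $\Gamma$-instances. Thus $\Gamma\subseteq\Gamma^{[1]}$. Fractional polymorphisms pass to block languages by acting coordinatewise, so grouping makes no difference to Theorem 2.

For an instance $\mathcal I$ and a set $S\subseteq E$, the *transfer matrix* $M$ is indexed by $x,y\in D^V$. Its entry $M(x,y)$ is $\exp(-c)$, where $c$ is the total cost when the edges in $S$ read their labels from $y$ and the other edges read theirs from $x$. It is a positive matrix, and its column $y$ depends on at most $|S|$ coordinates of $y$. Hence
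$$Z(\mathcal I^{S,k})=\operatorname{tr}M^k\quad(k\ge1),\qquad \operatorname{rank}M\le|D|^{|S|}.\tag{2}$$
Let $\rho(M)$ be its spectral radius.

**Theorem 8.** *For a finite-valued language $\Gamma$, the following are equivalent.*

*(a) $Z_B\le Z$ on all instances of all block languages $\Gamma^{[r]}$.*

*(b) $Z_B\le Z$ on those instances of the block languages that have one variable and one binary term.*

*(c) $\rho(M)\le\operatorname{tr}M$ for every transfer matrix $M$ of a $\Gamma$-instance.*

*(d) There is $C\ge1$ such that $Z(\mathcal I^{S,k})\le C^{|S|}Z(\mathcal I)^k$ for all $\Gamma$-instances $\mathcal I$, all $S$ and all $k\ge2$.*

*These conditions hold whenever $\Gamma$ satisfies the $k$-shift inequality for some $k\ge2$.*

At zero temperature, exactness for one degree gives exactness for all degrees. This part of the theory does not extend to partition functions.

**Theorem 9.** *(a) For every prime $p$ there is a finite-valued language that satisfies the $k$-shift inequality exactly when $k$ is a power of $p$.*

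*(b) There is a finite-valued language that satisfies the conditions of Theorem 8 but violates the $k$-shift inequality for every $k\ge2$.*

Unlike the condition in Theorem 2, our conditions quantify over all instances, and we give no algorithm for testing them. We also do not know whether $Z_B\le Z$ for $\Gamma$ alone implies the same bound for its block languages.

**Pro-$p$ actions** As a second contribution, we apply Corollary 7 to measure-preserving actions of free groups. The definitions and the statement are in Section 6.

## 3 Proof of Theorem 5

Fix $\mathcal I$, $k$ and $\varepsilon$. The local polytope is rational and the functions in (1) are continuous. We can therefore fix a rational point $\mu$ with
$$H_B(\mu)-cost(\mu)\ge\log Z_B(\mathcal I)-\varepsilon/3.\tag{3}$$
Each variable, term and edge of a cover inherits the distribution of its image in $\mathcal I$.

We will count $n$-tuples of labelings by the method of types. The same method is used to prove Theorem 3, but here $n$ is a number of replicas and is unrelated to the degree of the cover.

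**Types** The *type* of a word in $A^n$ is its empirical distribution on $A$. A tuple of $m$ words in $D^n$ is regarded as one word over $D^m$. Let $W(\nu)$ be the set of words of type $\nu$. Permutations of the $n$ positions act transitively on $W(\nu)$. If $n\nu$ is integer-valued, then [3, Chapter 11]
$$(n+1)^{-|A|}\exp(nH(\nu))\le|W(\nu)|\le \exp(nH(\nu)).\tag{4}$$

Let $\nu_0=\bigotimes_v\mu_v\otimes\bigotimes_t\mu_t$, a distribution on $D^V\times D^E$. We consider only those $n\ge2$ for which $n\nu_0$ and all $n\mu_v^{\otimes k}$ are integer-valued. There are arbitrarily large such $n$. Constants in $O(\cdot)$ depend only on $\mathcal I$ and $k$.

**Configurations** Let $\mathcal J$ be the top of a $k$-tower over $\mathcal I$, and let $U\subseteq E(\mathcal J)$. We call the edges in $U$ *open*. A *configuration* assigns a word $a_v\in D^n$ to each variable of $\mathcal J$ and a word $b_e\in D^n$ to each edge. Let $X(\mathcal J,U)$ be the set of configurations such that:

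1. $a_v$ has type $\mu_v$ for every variable $v$, and $(b_{(t,1)},\dots,b_{(t,n_t)})$ has type $\mu_t$ for every term $t$;
2. $b_e=a_{v(e)}$ for every $e\notin U$;
3. $(a_{v(e)},b_e)$ has type $\mu_e\otimes\mu_e$ for every $e\in U$.

So the two ends of a closed edge agree, while the two ends of an open edge are empirically independent.

**The price of an edge** For an edge $e$, choose pairs $(a^i,b^i)$, $i\in\mathbb Z_k$, independently and uniformly from $W(\mu_e\otimes\mu_e)$. Define
$$\pi_e=\Pr\bigl[\,b^i=a^{i+1}\text{ for all }i\in\mathbb Z_k\,\bigr],\qquad c_e=\frac{1+\log(1/\pi_e)}{k}.\tag{5}$$
Since $k\ge2$, every tuple $(a^i)_{i\in\mathbb Z_k}$ of type $\mu_e^{\otimes k}$ gives a distinct outcome in this event, by putting $b^i=a^{i+1}$. By (4),
$$\pi_e\ge\frac{|W(\mu_e^{\otimes k})|}{|W(\mu_e\otimes\mu_e)|^k}\ge(n+1)^{-|D|^k}\exp(-knH(\mu_e)).$$
Consequently
$$0<c_e\le nH(\mu_e)+O(\log n).\tag{6}$$
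The number $\pi_e$ depends only on $n$, $k$ and the image of $e$ in $\mathcal I$. Hence $\pi_*=\min_{e\in E(\mathcal I)}\pi_e>0$ is a lower bound for $\pi_e$ in every cover.

When $X(\mathcal J,U)$ is nonempty, define the potential
$$\Psi(\mathcal J,U)=\log|X(\mathcal J,U)|-\sum_{e\in U}c_e.$$

### 3.1 Proof overview: main lemmas

We start with all edges open. Each shift cover then closes a small fraction of the open edges, without decreasing the expected potential per sheet. By (6), the price of closing an edge is at most the edge term of (1), multiplied by $n$, up to a lower-order error. The following lemmas make this precise.

**Lemma 10.** *The set $X(\mathcal I,E)$ is nonempty, and $\Psi(\mathcal I,E)\ge nH_B(\mu)-O(\log n)$.*

**Lemma 11.** *Suppose that $X(\mathcal J,U)\ne\emptyset$. There is a random set $S\subseteq U$ such that, with $\mathcal J'=\mathcal J^{S,k}$ and $U'=(U\setminus S)\times\mathbb Z_k$, the set $X(\mathcal J',U')$ is always nonempty and*
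$$\mathbb E\,\Psi(\mathcal J',U')\ge k\,\Psi(\mathcal J,U),\qquad \mathbb E\,|U'|\le k(1-\pi_*)|U|.$$

**Lemma 12.** *Let $\Delta=\log|D|+\max_{t}(\max f_t-\min f_t)$. If $\mathcal J$ has degree $N$ over $\mathcal I$ and $X(\mathcal J,U)\neq\emptyset$, then*
$$\log Z(\mathcal J)\ge\frac1n\Psi(\mathcal J,U)-N\,cost(\mu)-\Delta|U|.$$

These lemmas imply Theorem 5. Start from $(\mathcal I_0,U_0)=(\mathcal I,E)$ and apply Lemma 11 repeatedly, each time conditionally on the preceding choices. After $h$ steps we have a random $k$-tower, with finitely many possible outcomes, for which
$$k^{-h}\,\mathbb E\,\Psi(\mathcal I_h,U_h)\ge\Psi(\mathcal I,E),\qquad k^{-h}\,\mathbb E\,|U_h|\le(1-\pi_*)^h|E|.$$
Lemmas 10 and 12 now give
$$\mathbb E\bigl[k^{-h}\log Z(\mathcal I_h)\bigr]\ \ge\ H_B(\mu)-cost(\mu)-O\!\left(\frac{\log n}{n}\right)-\Delta|E|(1-\pi_*)^h.$$
First choose $n$ so that the first error term is at most $\varepsilon/3$. This fixes $\pi_*>0$. Then choose $h$ so that the second error term is at most $\varepsilon/3$. By (3), some outcome satisfies the inequality of Theorem 5.

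It remains to bound the weight. In every outcome $|U_{j+1}|=k(|U_j|-|S_j|)$, and therefore
$$\sum_{j<h}\frac{|S_j|}{k^j}=\sum_{j<h}\left(\frac{|U_j|}{k^j}-\frac{|U_{j+1}|}{k^{j+1}}\right)\le|U_0|=|E|.$$

### 3.2 Proof of Lemma 10

A configuration on $\mathcal I$ is a word of length $n$ over $D^V\times D^E$. Suppose that it has type $\nu_0$. Then condition 1 holds by taking marginals. Condition 3 holds for each $e=(t,j)$, because the factors $\mu_{v(e)}$ and $\mu_t$ of $\nu_0$ are independent and the $j$-th marginal of $\mu_t$ is $\mu_e$. Condition 2 is vacuous.

Thus $W(\nu_0)\subseteq X(\mathcal I,E)$, and (4) gives
$$\log|X(\mathcal I,E)|\ge n\sum_vH(\mu_v)+n\sum_tH(\mu_t)-O(\log n).$$
Subtracting $\sum_{e\in E}c_e$ and using (6) proves the lemma. $\square$

### 3.3 Proof of Lemma 11

Write $X=X(\mathcal J,U)$. Choose configurations $(a^i,b^i)$, $i\in\mathbb Z_k$, independently and uniformly from $X$, and let
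$$S=\{e\in U:\ b^i_e=a^{i+1}_{v(e)}\text{ for all }i\in\mathbb Z_k\}.$$

**Step 1: the law of $S$** The set $X$ is invariant under permuting the $n$ positions of all words simultaneously. For $e\in U$, the pair $(a^i_{v(e)},b^i_e)$ lies in $W(\mu_e\otimes\mu_e)$, on which these permutations act transitively. The pair is therefore uniform on that set. The pairs for different $i$ are independent, so (5) gives
$$\Pr[e\in S]=\pi_e\qquad\forall e\in U.\tag{7}$$
In particular $\mathbb E|U'|=k\sum_{e\in U}(1-\pi_e)\le k(1-\pi_*)|U|$.

The events $e\in S$ may be dependent, but entropy is subadditive. A Bernoulli variable with mean $\pi\in(0,1]$ has entropy at most $\pi(1+\log(1/\pi))$. Hence
$$H(S)\le k\sum_{e\in U}\pi_ec_e.\tag{8}$$

**Step 2: configurations on the cover** Define a configuration on $\mathcal J'=\mathcal J^{S,k}$ by
$$a_{(v,i)}=a^i_v,\qquad b_{(e,i)}=b^i_e.$$
We claim that it lies in $X(\mathcal J',U')$. Condition 1 is inherited from the $k$ given configurations. For an edge $(e,i)$ there are two cases.

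- If $e\notin S$, its variable is $(v(e),i)$, and it is open exactly when $e$ is open. It inherits condition 2 or 3 from $(a^i,b^i)$.
- If $e\in S$, its variable is $(v(e),i+1)$, and it is closed. Condition 2 reads $b^i_e=a^{i+1}_{v(e)}$, which holds by the definition of $S$.

This proves the claim, and shows that $X(\mathcal J',U')$ is nonempty.

**Step 3: counting** Let $S_0$ be a possible value of $S$. Exactly $\Pr[S=S_0]\cdot|X|^k$ tuples of configurations produce this value, and the map in Step 2 is injective on them. So on the event $S=S_0$ we have
$$\log|X(\mathcal J',U')|\ge k\log|X|+\log\Pr[S=S_0].$$
Taking expectations and using (7) and (8), we obtain
$$\begin{aligned}\mathbb E\,\Psi(\mathcal J',U')&\ge k\log|X|-H(S)-k\sum_{e\in U}(1-\pi_e)c_e\\&\ge k\log|X|-k\sum_{e\in U}c_e\ =\ k\,\Psi(\mathcal J,U).\qquad\square\end{aligned}$$

### 3.4 Proof of Lemma 12

Let $(a,b)\in X(\mathcal J,U)$. Reading the words $a_v$ position by position gives $n$ labelings $x^1,\dots,x^n$ of $\mathcal J$.

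Suppose that a term $t$ has no open edge. By conditions 1 and 2, its total cost over these labelings is exactly $n\,\mathbb E_{\mu_t}f_t$. There are at most $|U|$ other terms, and each exceeds this value by at most $n(\Delta-\log|D|)$. This is where we use that the costs are finite. Therefore
$$\sum_{s=1}^nCost_{\mathcal J}(x^s)\le nN\,cost(\mu)+n(\Delta-\log|D|)|U|.$$

The labelings determine $a$, and also $b_e$ for all $e\notin U$. So each tuple $(x^1,\dots,x^n)$ comes from at most $|D|^{n|U|}$ configurations. Expanding $Z(\mathcal J)^n$ as a sum over tuples of labelings gives
$$Z(\mathcal J)^n\ge|X(\mathcal J,U)|\,\exp\bigl(-nN\,cost(\mu)-n\Delta|U|\bigr).$$
Since all $c_e$ are positive, $\log|X(\mathcal J,U)|\ge\Psi(\mathcal J,U)$, and the lemma follows. $\square$

## 4 Consequences of Theorem 5

### 4.1 Proof of Theorem 6

Take a tower from Theorem 5. All its members lie in $\mathcal C$, so
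$$\frac{\log Z(\mathcal I_{j+1})}{k^{j+1}}\le\frac{\log Z(\mathcal I_j)}{k^j}+\frac{\log C}{k}\cdot\frac{|S_j|}{k^j}.$$
Summing over $j$ and using the bound on the weight gives
$$\log Z_B(\mathcal I)-\varepsilon\le\log Z(\mathcal I)+\frac{|E|\log C}{k}.$$
Now let $\varepsilon\to0$. For the last assertion, let $\mathcal C$ be the class of all instances of the language and take $C=1$. $\square$

### 4.2 Proof of Corollary 7

Consider a labeling of a cover of degree $N$. Its empirical distributions over the copies of each variable and term form a point of the local polytope. The cost of this point is $1/N$ times the cost of the labeling. So $BLP(\mathcal I)\le Opt(\mathcal I_h)/k^h$ for every tower.

For the converse, let $\beta\mathcal I$ denote $\mathcal I$ with all costs multiplied by $\beta>0$. We have
$$\log Z_B(\beta\mathcal I)\ge-\beta\,BLP(\mathcal I)-|E|\log|D|,\qquad \log Z(\beta\mathcal I_h)\le-\beta\,Opt(\mathcal I_h)+k^h|V|\log|D|.$$
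Theorem 5, applied to $\beta\mathcal I$ with $\varepsilon=1$, gives a tower with
$$\frac{Opt(\mathcal I_h)}{k^h}\le BLP(\mathcal I)+\frac{1+(|V|+|E|)\log|D|}{\beta}.$$
Let $\beta\to\infty$. $\square$

To recover Kolmogorov's theorem, let $g$ be a cyclic fractional polymorphism of $\Gamma$ of arity $k\ge2$, and let $\mathcal I$ be a $\Gamma$-instance. Given a labeling $x$ of $\mathcal I^{S,k}$, put $y_v=g(x_{(v,0)},\dots,x_{(v,k-1)})$. Shifting the arguments does not change $y_v$, so the polymorphism inequality applies to the $k$ copies of each term. It gives $\mathbb E\,Cost_{\mathcal I}(y)\le Cost_{\mathcal I^{S,k}}(x)/k$. Thus the optimum per sheet never decreases along a $k$-tower, and BLP solves $\Gamma$ by Corollary 7. For $k=2$ this is the result of [7]; for general $k$ see [12].

### 4.3 Proof of Theorem 8

**(a)$\Rightarrow$(b)** This is immediate.

**(b)$\Rightarrow$(c)** Let $M$ be a transfer matrix of an instance with $r$ variables. Then $F(x,y)=-\log M(x,y)$ is a binary function in $\Gamma^{[r]}$. The instance with one variable $v$ and the single term $F(x_v,x_v)$ has partition function $\operatorname{tr}M$.

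Let $\ell$ and $w$ be positive left and right Perron vectors of $M$, with $\sum_x\ell(x)w(x)=1$. Both marginals of
$$\mu_t(x,y)=\ell(x)M(x,y)w(y)/\rho(M)$$
equal $\mu_v(x)=\ell(x)w(x)$. Substituting in (1) gives
$$H_B(\mu)-cost(\mu)=H(\mu_t)-H(\mu_v)+\mathbb E_{\mu_t}\log M=\log\rho(M).$$
Hence $\rho(M)\le Z_B\le Z=\operatorname{tr}M$.

**(c)$\Rightarrow$(d)** The matrix $M$ has at most $\operatorname{rank}M$ nonzero eigenvalues, counted with multiplicity. By (2),
$$Z(\mathcal I^{S,k})=\operatorname{tr}M^k\le|D|^{|S|}\rho(M)^k\le|D|^{|S|}Z(\mathcal I)^k.$$

**(d)$\Rightarrow$(a)** Let $\mathcal I$ be a $\Gamma^{[r]}$-instance. For each function occurring in $\mathcal I$, fix a $\Gamma$-instance that represents it. Let $L$ bound the number of edges in each of these representations, and let $\mathcal C$ be the class of instances that use only these functions.

Substituting the representations turns any $\mathcal J\in\mathcal C$ into a $\Gamma$-instance $\tilde{\mathcal J}$ with the same partition function. Each edge of $\tilde{\mathcal J}$ reads one coordinate of one argument of a term of $\mathcal J$, and so arises from one edge of $\mathcal J$. At most $L$ edges arise from any given edge. Let $\tilde S$ be the set of edges arising from $S$. The substitution turns $\mathcal J^{S,k}$ into $\tilde{\mathcal J}^{\tilde S,k}$, so
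$$Z(\mathcal J^{S,k})\le C^{L|S|}Z(\mathcal J)^k.$$
Theorem 6 gives $Z_B(\mathcal I)\le C^{L|E(\mathcal I)|/k}Z(\mathcal I)$ for every $k\ge2$. Letting $k\to\infty$ proves (a).

If $\Gamma$ satisfies the $k$-shift inequality for one $k\ge2$, the same argument with this $k$ and $C=1$ also proves (a). $\square$

## 5 Proof of Theorem 9

Let $\Gamma_p$ be the language on $\mathbb F_p$ that consists of the functions
$$\beta\cdot[\gamma_1x_1+\dots+\gamma_mx_m\ne0],\qquad\beta\ge0,\quad\gamma_j\in\mathbb F_p.$$
We show that $\Gamma_p$ has the property in part (a).

### 5.1 Degrees that are powers of $p$

We follow Ruozzi's random-cluster approach [10], but use a different rank argument. For $A\subseteq T\times\mathbb Z_k$, put $A_t=\{i:(t,i)\in A\}$ and $A^{[s]}=\{t:|A_t|\ge s\}$. We need the following special case of his correlation inequality.

**Theorem 13** ([9], Theorem 3.8)**.** *Let $G:2^{T\times\mathbb Z_k}\to\mathbb R_{\ge0}$ and $G_0:2^T\to\mathbb R_{\ge0}$. Suppose that for all $A,B$,*
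$$G(A)G(B)\le G(A\cap B)G(A\cup B),\qquad G(A)\le\prod_{s=1}^kG_0(A^{[s]}).$$
*Then $\sum_AG(A)\le\bigl(\sum_{B\subseteq T}G_0(B)\bigr)^k$.*

Let $\mathcal I$ be a $\Gamma_p$-instance in which term $t$ has weight $\beta_t$ and linear form $\ell_t\in\mathbb F_p^V$. Put $q_t=1-\exp(-\beta_t)$. Expanding $\prod_t(1-q_t+q_t[\ell_t(x)=0])$ gives
$$Z(\mathcal I)=\sum_{B\subseteq T}G_0(B),\qquad G_0(B)=p^{|V|-\operatorname{rk}(B)}\prod_{t\in B}q_t\prod_{t\notin B}(1-q_t),$$
where $\operatorname{rk}(B)$ is the rank of the forms of the terms in $B$. Define $G$ in the same way for $\mathcal I^{S,k}$. The first hypothesis of Theorem 13 holds because rank is submodular. The second follows from the next lemma, since the factors $q_t$ and $1-q_t$ occur equally often on both sides. This proves the $k$-shift inequality when $k$ is a power of $p$.

**Lemma 14.** *If $k$ is a power of $p$, then every set $A$ of terms of $\mathcal I^{S,k}$ satisfies $\operatorname{rk}(A)\ge\sum_{s=1}^k\operatorname{rk}(A^{[s]})$.*

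*Proof.* Let $R=\mathbb F_p[\tau]/(\tau^k-1)$ and $u=\tau-1$. Since $k$ is a power of $p$, we have $R=\mathbb F_p[u]/(u^k)$. Identify linear forms on the cover with elements of $R^V$, letting variable $(v,i)$ correspond to $\tau^i$ in coordinate $v$. The form of term $(t,i)$ is then $\tau^i\lambda_t$, where $\lambda_t\equiv\ell_t\pmod u$. Let $\Lambda$ be the $\mathbb F_p$-span of the forms of the terms in $A$.

The span of $\{\tau^i:i\in A_t\}$ has dimension $|A_t|$. By Gaussian elimination, there are exactly $|A_t|$ values $s\in\{0,\dots,k-1\}$ for which it contains an element congruent to $u^s$ modulo $u^{s+1}$. Let $B_s$ be the set of those $t$ for which $s$ is such a value.

For $t\in B_s$, the space $\Lambda$ contains an element congruent to $u^s\ell_t$ modulo $u^{s+1}$. Hence
$$\operatorname{rk}(A)=\sum_{s=0}^{k-1}\dim\frac{\Lambda\cap u^sR^V}{\Lambda\cap u^{s+1}R^V}\ge\sum_{s=0}^{k-1}\operatorname{rk}(B_s).$$
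Each $t$ lies in exactly $|A_t|$ of the sets $B_s$. Replacing two incomparable sets by their union and intersection preserves these multiplicities and does not increase the sum of ranks. It strictly increases $\sum_s|B_s|^2$, so the process ends, necessarily with the chain $A^{[1]}\supseteq\dots\supseteq A^{[k]}$. $\square$

### 5.2 Other degrees

Suppose that $k$ is not a power of $p$. Then $\tau^k-1$ has a monic irreducible factor $P(\tau)=\sum_{j=0}^d\gamma_j\tau^j$ over $\mathbb F_p$ other than $\tau-1$. In particular $P(1)\ne0$. Let $\mathcal I$ have variables $y_0,\dots,y_d$ and a term of weight $\beta$ for each of the equations
$$y_{j+1}-y_j=0\quad(0\le j<d),\qquad\sum_{j=0}^d\gamma_jy_j=0.$$
Their only common solution is zero, so $Z(\mathcal I)\to1$ as $\beta\to\infty$.

For each $j<d$, put into $S$ the edge that joins the equation $y_{j+1}-y_j=0$ to $y_j$. Labelings of $\mathcal I^{S,k}$ of cost zero correspond to $k$-periodic sequences $(z_i)$ with $\sum_j\gamma_jz_{i+j}=0$ for all $i$. Since $P$ divides $\tau^k-1$, all $p^d$ solutions of this recurrence are $k$-periodic. Thus $Z(\mathcal I^{S,k})\ge p^d>Z(\mathcal I)^k$ for large $\beta$. This completes part (a).

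For part (b), take the domain $\mathbb F_2\times\mathbb F_3$. Let $\Gamma$ consist of the functions of $\Gamma_2$ applied to first coordinates and the functions of $\Gamma_3$ applied to second coordinates. The partition function of an instance, and of each of its shift covers, factors over the two coordinates. By part (a) and Theorem 8, both $\Gamma_2$ and $\Gamma_3$ satisfy condition (d), and hence so does $\Gamma$.

No $k\ge2$ is a power of both $2$ and $3$. So for each $k$, one of the instances above violates the $k$-shift inequality for $\Gamma$, since the unused coordinate contributes the same factor to both sides. $\square$

**Remark 2** Lemma 5.5 of [10] asserts the inequality of Lemma 14 for all covers. The example above shows that a restriction is needed: for $p=2$ and $k=3$, the base system has rank $3$ and its cover has rank $7<9$. The Bethe lower bound deduced from that lemma, Theorem 5.6 of [10], remains valid over prime fields by Section 5.1 and Theorem 6.

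## 6 Pro-$p$ actions of free groups

Let a countable group $F$ act by measure-preserving maps on standard probability spaces $(X,\lambda)$ and $(Y,\nu)$.

**Definition 15.** *The action on $Y$ weakly contains the action on $X$ if, for all measurable $A_1,\dots,A_m\subseteq X$, all finite $K\subseteq F$ and all $\varepsilon>0$, there are measurable $B_1,\dots,B_m\subseteq Y$ with*
$$|\lambda(gA_i\cap A_j)-\nu(gB_i\cap B_j)|<\varepsilon\qquad\forall g\in K,\ \forall i,j.$$
*Two actions are weakly equivalent if each weakly contains the other.*

Now let $F$ be a finitely generated free group. It acts by left translation on its profinite completion $\widehat F$ and on its pro-$p$ completion $\widehat F_p$, each with Haar measure. Kechris [6] proved that the action on $\widehat F$ weakly contains every measure-preserving action of $F$ on a standard probability space.

Abért and Elek [1, Section 9] proved that the pro-$p$ and prosolvable actions are weakly equivalent. They asked whether the prosolvable completion can be replaced by $\widehat F$. We know of no earlier answer.

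**Theorem 16.** *For every finitely generated free group $F$ and every prime $p$, the actions on $\widehat F_p$ and $\widehat F$ are weakly equivalent. Consequently, the action on $\widehat F_p$ weakly contains every measure-preserving action of $F$ on a standard probability space.*

### 6.1 Proof of Theorem 16

We may assume that $F$ is nontrivial. Let $s_1,\dots,s_r$ be a basis of $F$, and let $\nu$ be Haar measure on $\widehat F_p$.

**Lemma 17.** *For every finite quotient $Q$ of $F$ and every $\delta>0$, there is a continuous map $\varphi:\widehat F_p\to Q$ such that $\nu\{y:\varphi(s_jy)\ne s_j\varphi(y)\}\le\delta$ for all $j$.*

*Proof.* Take $D=Q$ and $f_j(a,b)=[b\ne s_ja]$. Let $\mathcal I$ have one variable $v$ and the $r$ terms $f_j(x_v,x_v)$. Let $\mu_v$ be uniform on $Q$, and give the $j$-th term the uniform distribution on the pairs $(a,s_ja)$. This shows that $BLP(\mathcal I)=0$. By Corollary 7, there are a $p$-tower over $\mathcal I$ and a labeling $x$ of its top $\mathcal I_h$ of cost at most $\delta p^h$.

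In any cover of $\mathcal I$, each variable is the first argument of exactly one copy of the $j$-th term and the second argument of exactly one. Let $s_j$ send the first argument of each copy to its second argument. This defines an action of $F$ on the variables of the cover.

In a shift cover of degree $p$, each generator acts by a map of the form $(w,i)\mapsto(s_jw,\ i+d_j(w))$. The new permutation group is therefore a subgroup of the wreath product of $\mathbb Z_p$ with the old one. By induction, $F$ acts on the $p^h$ variables of $\mathcal I_h$ through a finite $p$-group.

The cost of $x$ is the number of pairs $(w,j)$ with $x_{s_jw}\ne s_jx_w$. By averaging, some orbit $O$ accounts for at most $\delta|O|$ such pairs. The action on $O$ extends continuously to $\widehat F_p$. Fix $w_0\in O$. The map $y\mapsto yw_0$ is equivariant and sends $\nu$ to the uniform distribution on $O$. So $\varphi(y)=x_{yw_0}$ has the required property. $\square$

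Fix $Q$, and let $\varphi$ be as in the lemma. If $g\in F$ has word length $|g|$, then invariance of $\nu$ and a union bound give $\nu\{y:\varphi(gy)\ne g\varphi(y)\}\le|g|\delta$. Hence
$$\nu\bigl(g\varphi^{-1}(A)\,\triangle\,\varphi^{-1}(gA)\bigr)\le|g|\delta\qquad\forall A\subseteq Q.\tag{9}$$
Apply (9) to singletons. Since $F$ acts transitively on $Q$, the distribution of $\varphi$ tends to the uniform distribution as $\delta\to0$. Using (9) once more, for all $A,B\subseteq Q$ and $g\in F$ we get
$$\nu\bigl(g\varphi^{-1}(A)\cap\varphi^{-1}(B)\bigr)\longrightarrow\frac{|gA\cap B|}{|Q|}.$$
Thus the action on $\widehat F_p$ weakly contains the action on every finite quotient of $F$.

Any finite family of measurable subsets of $\widehat F$ can be approximated in measure by preimages of subsets of a single finite quotient. So the action on $\widehat F_p$ weakly contains the action on $\widehat F$. The reverse containment holds because $\widehat F_p$ is a factor of $\widehat F$. The last assertion of the theorem follows from [6] and transitivity of weak containment. $\square$
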